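# How Many Samples Can Sparsity Save over Depth in Infinitely Wide Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chun and Lee observed that a shallow, infinitely wide ReLU network with a fraction $f<1/2$ of active neurons generalizes about as well as the best dense network ($f=1/2$). We ask how much better it can be, for unit-norm inputs and at a fixed additive accuracy. Without label noise, the largest factor in sample size that sparsity saves over a dense network with tuned depth and ridge is of order $(\ln 1/f)^{1/3}$ for one hidden layer, and $(\ln 1/f)^{1/6}$ at every greater depth. The constants do not depend on depth or dimension. Label noise allows at most a further factor of the order of the noise-to-signal ratio, and we construct noisy tasks on which one sparse layer needs $O(P)$ samples while every dense network needs $\Omega(P^2/\ln P)$. The upper bounds hold at every ridge for the spectral error formula used by Chun and Lee, and for the true test error when the ridge of the sparse network is bounded below. The examples hold for both errors, against all dense depths and ridges.

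## 1 Introduction

What a learner gains from sparse activity is a long-standing question in neuroscience and machine learning. Babadi and Sompolinsky (2014) studied it for the classification of clustered stimuli by one random expansion layer. Xie et al. (2023) showed that the best activity level of such a layer depends on the task. Chun and Lee (2023) added depth. They derived the neural network Gaussian process (NNGP) kernel of a deep ReLU network in which a fraction $f$ of each layer is active. On image data, they found that sparse shallow kernels tie with the best dense deep ones.

These experiments leave open whether the tie belongs to the datasets or to the kernels. On some other task, a sparse network might beat dense networks of all depths by a wide margin. Here we determine the largest possible margin, measured in training samples.

The closest theoretical results concern a fixed architecture. Bietti and Bach (2021) and Chen and Xu (2021) showed that depth leaves the function space of ReLU kernels on the sphere essentially unchanged. Holzmüller and Schölpple (2025) treated further activations, and Murray et al. (2023) studied the power series of neural kernels. These results describe the limit of high polynomial degree, with constants that depend on the architecture. Our question is about those constants, because sparsity and depth both vary without bound.

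We use the power series of Daniely et al. (2016), which Liang and Tran-Bach (2022) interpreted as the law of a branching process. For a fixed offspring law, Slack (1968) analyzed critical processes of infinite variance, and Fleischmann and Wachtel (2007) estimated local probabilities of supercritical ones. We need local estimates that are uniform in the offspring law, the generation and the population size.

### 1.1 Summary of contributions

Section 2 defines the kernels and two measures of error. Section 3 bounds the saving from sparsity on every task with unit-norm inputs (Theorem 1). It then shows that the bound is attained without noise at every sparsity and depth (Theorem 2), and gives a nearly quadratic separation under noise (Theorem 3).

Section 4 explains the exponents $1/3$ and $1/6$. The main step is that every sparse kernel is dominated, up to exactly these factors, by a dense kernel whose effective dimension is of no larger order. All proofs are in the supplementary sections.

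## 2 Sparse and dense neural network Gaussian processes

### 2.1 Architecture

Let $U,V$ be standard normal variables with correlation $z$. Define $\tau\ge0$ by $\Pr(U>\tau)=f\in(0,1/2]$. One layer maps the correlation $z$ to
$$k(z)=\frac1q\,\mathbb E\big[(U-\tau)_+(V-\tau)_+\big],\qquad q=\mathbb E(U-\tau)_+^2 .$$
This is a power series with nonnegative coefficients and $k(1)=1$. Let $K_\ell$ be its $\ell$-th iterate. On unit-norm inputs, the kernel of Chun and Lee with $L$ hidden layers is a multiple of $K_L(x\cdot x')$. Put
$$m=k'(1),\qquad p_\ell=1-K_\ell(0),\qquad g_\ell=\frac{K_\ell-K_\ell(0)}{p_\ell},\qquad M_\ell=g_\ell'(1)=\frac{m^\ell}{p_\ell}.$$
We normalize the kernel so that its nonconstant part has unit variance:
$$\mathcal K(z)=\frac{K_L(z)}{p_L}=a_0+g_L(z)=\sum_{j\ge0}a_jz^j .$$
Thus $(a_j)_{j\ge1}$ is a probability distribution over degrees, with mean $M=M_L$.

A *dense* network has $f=1/2$. Its depth is written $D$, and its quantities carry a tilde. The constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise. We have $m\asymp1+\tau^2\asymp\ln(1/f)$ (Supp. A).

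### 2.2 Two measures of generalization error

A *task* consists of an input distribution on the unit sphere of some $\mathbb R^d$, a target $h^*$ with $L^2$ norm $\|h^*\|=1$, and independent centered label noise of variance $\nu\ge0$. From $P$ independent samples and a ridge $\lambda$, the network predicts the posterior mean $\hat h(x)=\mathbf k(x)^\top(\mathbf K+\lambda I)^{-1}\mathbf y$. Its true error is
$$E_{\rm test}(P,\lambda)=\mathbb E\|\hat h-h^*\|^2 .$$

Chun and Lee base their theory on the formula of Canatar et al. (2021). Let $\eta_\rho$ be the eigenvalues of the integral operator $T$ of the kernel, and let $v_\rho$ be the coefficients of $h^*$ in a complete eigenbasis. The formula is
$$E_g(P,\lambda)=\frac1{1-\gamma}\Big(\sum_\rho\frac{\kappa^2v_\rho^2}{(\kappa+P\eta_\rho)^2}+\nu\gamma\Big),$$
$$\gamma=\sum_\rho\frac{P\eta_\rho^2}{(\kappa+P\eta_\rho)^2},\qquad \kappa=\lambda+\sum_\rho\frac{\kappa\eta_\rho}{\kappa+P\eta_\rho}.$$
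For $\lambda>0$ there is a unique solution $\kappa>0$. The case $\lambda=0$ means the limit $\lambda\downarrow0$. We never assume that $E_g$ approximates $E_{\rm test}$, and we treat the two separately.

## 3 Results on the sample size

Define
$$\Gamma=\begin{cases}(\ln 1/f)^{1/3},&L=1,\\ (\ln 1/f)^{1/6},&L\ge2.\end{cases}$$

### 3.1 One dense depth matches a sparse network on every task

**Theorem 1.** For every $f$ and $L$ there is a dense depth $D\asymp\sum_{\ell=1}^Lm^{\ell/2}$ such that the following holds for every task, every $P\ge1$ and every $\varepsilon\in(0,1]$.

(a) If $\lambda\ge0$ and $\tilde P\ge C(1+\nu)\,\Gamma P/\varepsilon^2$, then $\tilde E_g(\tilde P,\tilde\lambda)\le E_g(P,\lambda)+\varepsilon$ for some ridge $\tilde\lambda$.

(b) If $\lambda>0$ and $\tilde P\ge C(1+\nu)\,\Gamma P/(\varepsilon^2\min\{1,\lambda\})$, then $\tilde E_{\rm test}(\tilde P,\tilde\lambda)\le E_{\rm test}(P,\lambda)+\varepsilon$ for some ridge $\tilde\lambda$.

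The depth $D$ does not depend on the task, so it is an exchange rate between sparsity and depth.

### 3.2 The noise-free bound is attained

**Theorem 2.** For every $f$ and $L$ there are arbitrarily large numbers $P_0$, each with a noise-free task, such that:

- the sparse network with $\lambda=1$ has $E_{\rm test},E_g\le CP_0/P$ for all $P\ge2$;
- every dense network, at every depth and every ridge, has $\tilde E_{\rm test},\tilde E_g\ge1/2$ for all $P\le c\,\Gamma P_0$.

The task is a parity on a hypercube.

### 3.3 Label noise allows a nearly quadratic separation

**Theorem 3.** For every sufficiently large $\nu$ there is a task with noise variance $\nu$ such that:

- one sparse layer with $\tau^2=6\ln\nu$ and $\lambda=(P/\nu)^{2/3}$ has $E_{\rm test},E_g\le C(\nu/P)^{1/3}$ for all $P\ge\nu$;
- every dense network, at every depth and every ridge, has $\tilde E_{\rm test},\tilde E_g\ge1/4$ for all $P\le c\,\nu^2/\ln\nu$.

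The target is supported on one rare, tight cluster. Many looser clusters carry only noise. The sparse layer generalizes within the tight cluster and nowhere else, whereas a dense network that learns the tight cluster also fits the noise in the loose ones.

By Theorem 1, a dense network reaches any fixed accuracy on this task with $O(\nu^2(\ln\nu)^{1/3})$ samples. The factor $1+\nu$ in Theorem 1 is therefore sharp up to logarithms.

## 4 Theoretical explanation of the exponents

### 4.1 Dynamics of the degree distribution over layers

All the degree distributions can be compared with one profile,
$$e_M(j)=\frac1M\min\Big\{\Big(\frac Mj\Big)^{1/2},\Big(\frac Mj\Big)^{5/2}\Big\}.$$

**Proposition 4.** For all $f$ and $L$:

(i) $a_j\lesssim\Gamma\,e_M(j)$ for all $j\ge1$.

(ii) $a_j+a_{j+1}+a_{j+2}+a_{j+3}\gtrsim e_M(j)$ for all $j\ge CM$.

(iii) $\max_j ja_j\gtrsim\Gamma$.

(iv) If $f=1/2$ and $L\ge D_0$, an absolute constant, then $a_j\asymp e_M(j)$ for all $j\ge1$.

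A dense network thus follows the profile. A sparse network has a tail at least as heavy, after averaging over neighboring degrees. It also has a peak of relative height $\Gamma$.

The intuition for the peak is as follows. One sparse layer has almost no weight below degree $\tau^2/4$. Just above that edge, its weights behave like an inverse square root, cut off at the Airy scale $m^{1/3}$. The relative height is therefore $(m/m^{1/3})^{1/2}=m^{1/3}$. With two or more layers, the degree is a sum of about $m$ variables of infinite variance. Their fluctuations blur the edge over the scale $m^{2/3}$, and the height falls to $m^{1/6}$. The proof is in Supp. A–C.

### 4.2 Relationship between the sparse and dense kernels

Write $\|\cdot\|_{\mathcal K}$ for the norm of the reproducing kernel Hilbert space. The effective dimension at level $t>0$ is $\mathcal N_{\mathcal K}(t)=\sum_\rho\eta_\rho/(\eta_\rho+t)$.

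**Proposition 5.** For every $f$ and $L$ there is a dense depth $D\asymp\sum_{\ell=1}^Lm^{\ell/2}$ such that, for every input distribution on a unit sphere, every $h$ and every $t>0$,
$$\|h\|^2_{\tilde{\mathcal K}}\le C\,\Gamma\,\|h\|^2_{\mathcal K},\qquad \mathcal N_{\tilde{\mathcal K}}(t)\le1+C\,\mathcal N_{\mathcal K}(t).$$

The first inequality controls the bias of the dense network, and the second controls its variance. The second cannot follow from comparing coefficients directly, because the dense kernel can have far more weight at low degrees. We first move that weight to higher degrees, which can only increase the effective dimension (Supp. D). Theorem 1 is derived in Supp. E, and the two examples are analyzed in Supp. F and G.

## 5 Discussion

The sparsest kernel in the tables of Chun and Lee has $f=0.01$, where $\Gamma<1.7$. Our constants are not explicit, so this is not a numerical prediction. The theorems do show that, under the conditions of Theorem 1, a large saving on a noise-free task requires extreme sparsity. With noise, $f=\nu^{-3+o(1)}$ already saves a factor of order $\nu/\ln\nu$. This suggests weak, rare signals as a setting in which to look for benefits of sparse coding that depth cannot supply.

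We assumed unit-norm inputs, infinite width and the same sparsity in all layers. Theorem 1 covers a ridgeless sparse network only through $E_g$, and we make no corresponding claim about its true error. We have not optimized the dependence on $\varepsilon$.

## References

- B. Babadi and H. Sompolinsky. Sparseness and expansion in sensory representations. *Neuron*, 2014.
- R. B. Bapat and V. S. Sunder. On majorization and Schur products. *Linear Algebra Appl.*, 1985.
- A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
- A. Canatar, B. Bordelon and C. Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nat. Commun.*, 2021.
- L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.
- C. Chun and D. D. Lee. Sparsity-depth tradeoff in infinitely wide deep neural networks. arXiv:2305.10550, 2023.
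- A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.
- P. Flajolet and A. Odlyzko. Singularity analysis of generating functions. *SIAM J. Discrete Math.*, 1990.
- K. Fleischmann and V. Wachtel. Lower deviation probabilities for supercritical Galton–Watson processes. *Ann. Inst. H. Poincaré Probab. Stat.*, 2007.
- D. Holzmüller and M. Schölpple. Beyond ReLU: how activations affect neural kernels and random wide networks. arXiv:2506.22429, 2025.
- T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*, 2022.
- M. Murray, H. Jin, B. Bowman and G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. *ICLR*, 2023.
- R. S. Slack. A branching process with mean one and possibly infinite variance. *Z. Wahrsch. Verw. Gebiete*, 1968.
- G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
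- M. Xie, S. P. Muscinelli, K. D. Harris and A. Litwin-Kumar. Task-dependent optimal representations for cerebellar learning. *eLife*, 2023.
- T. Zhang. Leave-one-out bounds for kernel methods. *Neural Comput.*, 2003.

## A Estimates for a Single Layer

Let $\varphi$ be the standard normal density. Then
$$f=\varphi(\tau)\int_0^\infty e^{-\tau t-t^2/2}dt\asymp\frac{\varphi(\tau)}{1+\tau},\qquad q=\varphi(\tau)\int_0^\infty t^2e^{-\tau t-t^2/2}dt\asymp\frac{\varphi(\tau)}{(1+\tau)^3}.$$
Gaussian integration by parts gives $k'(z)=\Pr(U>\tau,V>\tau)/q$. Hence $m=f/q\asymp1+\tau^2$. The two integrals also show that $m=1$ at $\tau=0$ and that $m$ increases strictly with $\tau$. By Cauchy–Schwarz, $k(0)\le f\le1/2$. Convexity then gives
$$1-k(x)\ge(1-x)/2,\qquad 0\le x\le 1.\tag{1}$$

Put $\zeta=(1-z)/(1+z)$ and $B=e^{-\tau^2/2}/(2\pi q)\asymp m^{3/2}$. Since $qk''$ is the density of $(U,V)$ at $(\tau,\tau)$,
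$$k''(z)=\frac{e^{-\tau^2/(1+z)}}{2\pi q\sqrt{1-z^2}}=\frac{Be^{-\tau^2\zeta/2}}{\sqrt{1-z^2}}.\tag{2}$$
Integrating from $k(-1)=k'(-1)=0$ gives
$$k'(z)=B\int_0^\infty\frac{e^{-\tau^2(\zeta+v)/2}\,dv}{\sqrt{\zeta+v}\,(1+\zeta+v)},\qquad k(z)=\frac{2B}{1+\zeta}\int_0^\infty\frac{v\,e^{-\tau^2(\zeta+v)/2}\,dv}{\sqrt{\zeta+v}\,(1+\zeta+v)^2}.\tag{3}$$
These formulas extend to $|z|\le1$, $z\ne-1$, where $\operatorname{Re}\zeta\ge(1-|z|)/2$ and $|\zeta|\ge|1-z|/2$. Comparing $\zeta=1/3$ with $\zeta=0$ gives
$$k(1/2)\le e^{-\tau^2/6},\qquad k'(1/2)\le me^{-\tau^2/6}.\tag{4}$$

**Lemma A.1.** Let $|w|\le1$, $w\neq-1$ and $m|1-w|\ge\delta'>0$. With constants depending only on $\delta'$, we have $|k(w)|\le1-c$ and
$$|k^{(n)}(w)|\lesssim m^n\,(m|1-w|)^{-1/2}\,e^{-cm(1-|w|)}\,Y_n(w),\qquad n=1,2,3.$$
Here $Y_1=1$ and $Y_2=Y_3=|1+w|^{-5/2}$. If $\tau=0$, the exponent $5/2$ can be replaced by $3/2$.

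*Proof.* In (3), use $|\zeta+v|^2\ge|\zeta|^2+v^2$ and $|1+\zeta+v|\ge1+v$. This gives $|k(w)|\le\mathbb E(1+|\zeta|^2/Z^2)^{-1/4}$, where $Z$ has the probability density $2B\sqrt v\,e^{-\tau^2v/2}(1+v)^{-2}$. We have $\Pr(Z\le1/m)\gtrsim1$ and $|\zeta|\ge\delta'/(2m)$, so $|k(w)|\le1-c$.

For $\tau\ge1$, (3) gives $|k'(w)|\le2B\tau^{-2}|\zeta|^{-1/2}e^{-\tau^2\operatorname{Re}\zeta/2}$. For $\tau\le1$, the bound $|k'|\le m$ suffices. The cases $n=2,3$ follow from (2) and
$$k'''(w)=k''(w)\Big(\frac{\tau^2}{(1+w)^2}+\frac w{1-w^2}\Big).\qquad\square$$

**Lemma A.2.** For $0\le x<1$ and $n\ge0$,
$$K_n'(x)\le m^{-n/2}\Big(\frac{1-K_n(x)}{1-x}\Big)^{3/2}.$$

*Proof.* By the chain rule it suffices to take $n=1$. By (2),
$$k'(\cos\theta)=\frac1{2\pi q}\int_\theta^\pi e^{-\tau^2/(1+\cos\vartheta)}d\vartheta .$$
The integrand is log-concave, so its tail integral is log-concave and decreasing in $\theta$. Write $x=\cos\theta=1-s^2$. Since $\theta=2\arcsin(s/\sqrt2)$ is convex in $s$, the function $H(s)=k'(1-s^2)/m$ is log-concave, with $H(0)=1$. Thus $H(us)\ge H(s)^u$ for $0\le u\le1$. Jensen's inequality gives
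$$\frac{1-k(x)}{1-x}=m\int_0^1H(us)\,2u\,du\ge mH(s)^{2/3}.\qquad\square$$

## B Estimates for the Iterated Kernel

Write $r=|1-z|$ and $\Sigma_\ell=\sum_{i=1}^\ell m^{i/2}$. The sequence $p_\ell$ is nonincreasing, and $p_\ell\ge p_{\ell-1}/2$ by (1). Hence
$$m\le M_\ell/M_{\ell-1}\le2m.\tag{5}$$

**Lemma B.1.** For $\ell\ge1$, $\sqrt{M_\ell}\asymp\Sigma_\ell$. In particular, $p_\ell\asymp1$ if $\tau\ge1$, and $M_\ell=1/p_\ell\asymp\ell^2$ if $\tau=0$.

There is an absolute $s_0\le1/2$ such that $g_\ell$ is an analytic function of $s=\sqrt{M_\ell(1-z)}$ on $|s|\le s_0$. On this disc, $\frac49|s|^2\le|1-g_\ell|\le4|s|^2$ and
$$g_\ell=1-s^2+A_\ell s^3+O(|s|^4),\qquad A_\ell\asymp1.\tag{6}$$
For $|z|\le1$ and $0<|s|\le s_0/2$,
$$|g_\ell(z)|\le1-c|s|^3,\qquad |g_\ell^{(n)}(z)|\lesssim M_\ell\, r^{1-n}\quad(n=1,2,3),\tag{7}$$
$$g_\ell'''(z)=\tfrac38A_\ell M_\ell^{3/2}(1-z)^{-3/2}+O(M_\ell^{5/2}r^{-1/2}).\tag{8}$$

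*Proof.* Put $\sigma=\sqrt{m(1-x)}$. Integrating (2) twice from $1$ gives
$$k(x)=1-\sigma^2+\sigma^3\beta(\sigma^2),\tag{9}$$
where $\beta$ is analytic and uniformly bounded on the unit disc, and $\beta(0)=\frac{4}{3\sqrt2}Bm^{-3/2}\asymp1$. Define $\alpha(\sigma)=(1-k(x))^{-1/2}-1/\sigma$. This function is analytic and uniformly bounded on a disc of absolute radius, and $\alpha(0)=\beta(0)/2$. For real $x\in[0,1)$ it is nonincreasing in $x$, by Lemma A.2, so it lies in $[\alpha(0),\sqrt2]$.

We use the substitution customary for infinite-variance branching processes, $U_i=m^{i/2}(1-K_i(z))^{-1/2}$. It satisfies
$$U_i=U_{i-1}+m^{i/2}\,\alpha\big(m^{i/2}/U_{i-1}\big).$$
At $z=0$ we have $U_0=1$ and $U_\ell=\sqrt{M_\ell}$. This proves $\sqrt{M_\ell}\asymp\Sigma_\ell$.

Now put $V_i=sU_i/\sqrt{M_\ell}$ and $u_i=m^{i/2}/\sqrt{M_\ell}$, so that $\sum_{i=1}^\ell u_i\asymp1$. Then
$$V_0=1,\qquad V_i=V_{i-1}+su_i\,\alpha(su_i/V_{i-1}).$$
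By induction, each $V_i$ is analytic on a disc $|s|\le s_0$ of absolute radius, with $|V_i-1|\le C|s|\le1/2$. Moreover $V_\ell=1+\alpha(0)s\sum_iu_i+O(|s|^2)$. Since $1-g_\ell=s^2/V_\ell^2$, this proves (6) and the bounds on $|1-g_\ell|$.

Differentiating the series in $s$ term by term gives the derivative bounds and (8). The term $s^4$ is quadratic in $z$ and does not contribute to (8).

Finally, $|z|\le1$ implies $|\arg s|\le\pi/4$, and $|g_\ell|^2=1-2\operatorname{Re}(s^2-A_\ell s^3)+O(|s|^4)$. If $|\arg s|\le\pi/5$, then $\operatorname{Re}s^2\gtrsim|s|^2$. Otherwise $\operatorname{Re}s^2\ge0$ and $-\operatorname{Re}s^3\gtrsim|s|^3$. After decreasing $s_0$, both cases give the first bound in (7). $\square$

Fix an absolute $\delta>0$ such that $2m\delta\le s_0^2/4$ for all $\tau\le1$. For $2\le j\le\infty$, define the *far arc*
$$\mathcal F_j=\{z:\ |z|=1-1/j,\ Mr\ge\delta\}.$$

**Lemma B.2.** Let $L\ge2$. On $\mathcal F_j$ we have $|K_L|\le1-cp_L$, and
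$$\int_{\mathcal F_j}|g_L'|\,|dz|\lesssim m^{1/6},\qquad \int_{\mathcal F_j}|1+z|^3|g_L'''|\,|dz|\lesssim m^{1/6}M^{-1/2}\min\{j,M\}^{5/2}.$$
If $\tau=0$, then also $\int_{\mathcal F_j}|g_L'''|\,|dz|\lesssim M^2+M^{-1/2}j^{1/2}$.

*Proof.* Given $z\in\mathcal F_j$, let $\ell\ge1$ be the least index with $M_\ell r\ge\delta$. By (5), $M_\ell\le4m/r$.

*Step 1: the first $\ell$ layers.* We claim that
$$|K_\ell(z)|\le1-c_1p_\ell,\qquad |K_\ell^{(n)}(z)|\lesssim p_\ell M_\ell^n\cdot\begin{cases}Y_n(z),&\ell=1,\\ W_\ell(z),&\ell\ge2,\end{cases}\tag{10}$$
for $n=1,2,3$ and an absolute $c_1\in(0,1)$, where
$$W_\ell(z)=(M_\ell r)^{-1/2}\exp\big(-cM_\ell(1-|z|)-c\,m^{-1/2}(M_\ell r)^{3/2}\big)\lesssim1.$$

For $\ell=1$ this follows from Lemma A.1. For $\ell\ge2$ and $\tau\le1$, we have $\delta\le M_\ell r\le s_0^2/4$. Then $W_\ell\asymp1$, and (7) applies.

For $\ell\ge2$ and $\tau\ge1$, put $w=K_{\ell-1}(z)$. Apply Lemma B.1 at level $\ell-1$ to both $z$ and $|z|$, using $|w|\le K_{\ell-1}(|z|)$. This gives $|1+w|\ge1$ and
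$$m|1-w|\asymp M_\ell r,\qquad 1-|w|\gtrsim(M_{\ell-1}r)^{3/2}+M_{\ell-1}(1-|z|),\qquad |K_{\ell-1}^{(n)}(z)|\lesssim M_{\ell-1}M_\ell^{n-1}.$$
Lemma A.1 and the chain rule now give (10).

*Step 2: the remaining layers.* Suppose $\ell<L$. By convexity,
$$|K_L(z)|\le K_{L-\ell}(1-c_1p_\ell)\le1-c_1p_L.$$
Put $x=1-c_1p_\ell/2$. Then $k'(x)\lesssim e^{-cm}$, trivially for $\tau\le1$ and by Lemma A.1 for $\tau\ge1$. Also $1-K_{L-\ell}(x)\le p_L$. Lemma A.2 at the point $k(x)$, together with (1), gives
$$K_{L-\ell}'(x)\lesssim k'(x)\,m^{-(L-\ell-1)/2}\Big(\frac{p_L}{p_\ell}\Big)^{3/2}\lesssim e^{-cm}\,\frac{p_L}{p_\ell}\Big(\frac{M_\ell}M\Big)^{1/2}.$$
The coefficients are nonnegative, so this bounds $|K'_{L-\ell}|$ on the disc of radius $x$. By Cauchy's estimate, each further derivative at the point $K_\ell(z)$ costs a factor $O(1/p_\ell)$. Combining with (10) and $M_\ell\le4m/r$,
$$|g_L^{(n)}(z)|\lesssim e^{-cm}M^{-1/2}M_\ell^{n+1/2}\,Y_n(z)\lesssim M^{-1/2}r^{-n-1/2}\,Y_n(z).\tag{11}$$

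*Step 3: integration.* With $\omega=\arg z$, we have $r\asymp1/j+|\omega|$. The integral of $M^{-1/2}r^{-n-1/2}$ over $\mathcal F_j$ is $O(M^{-1/2}\min\{j,M\}^{n-1/2})$. By (10), the points with $\ell=L$ contribute at most a constant times
$$M^ne^{-cM/j}\int_0^\infty(M\omega)^{-1/2}e^{-cm^{-1/2}(M\omega)^{3/2}}d\omega\ \asymp\ m^{1/6}M^{n-1}e^{-cM/j}.$$
This is $O(m^{1/6}M^{-1/2}\min\{j,M\}^{n-1/2})$. Taking $n=1$ and $n=3$ proves the two main bounds. For $\tau=0$, the factor $Y_3=|1+z|^{-3/2}$ in (11) adds $O(M^{-1/2}j^{1/2})$ to the unweighted integral. $\square$

## C Derivation of the Degree Distribution

We prove Proposition 4. Write $k(z)=\sum_jb_jz^j$.

### C.1 Parts (i) and (ii) for one layer

Let $\psi_n=\mathrm{He}_n\sqrt{\varphi/n!}$ be the orthonormal Hermite functions. By (2) and Mehler's formula,
$$b_{n+2}=\frac{\varphi(\tau)}q\,\frac{\psi_n(\tau)^2}{(n+1)(n+2)},\qquad \frac{\varphi(\tau)}q\asymp m^{3/2}.$$
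These functions satisfy $\psi_n''=-Q\psi_n$ with $Q(x)=n+\frac12-\frac{x^2}4$, and $\psi_n'=\frac x2\psi_n-\sqrt{n+1}\,\psi_{n+1}$.

Let $n\ge\tau^2+1$ and $G=\psi_n^2+\psi_n'^2/Q$. On $[0,\tau]$ we have $Q\asymp n$ and $G\asymp\psi_n^2+\psi_{n+1}^2$. Moreover $G'=-Q'\psi_n'^2/Q^2\ge0$ and $(QG)'=Q'\psi_n^2\le0$. Hence $G(\tau)\asymp G(0)\asymp n^{-1/2}$, by Stirling's formula. Therefore
$$b_j+b_{j+1}\asymp m^{3/2}j^{-5/2},\qquad j\ge\tau^2+3.\tag{12}$$

For $\max\{3,\tau^2/10\}\le j\le\tau^2+3$, we use the classical bound $\sup_x|\psi_n(x)|\lesssim n^{-1/12}$ (Szegő, 1975, §8.91). It gives $b_j\lesssim m^{-2/3}$. For smaller $j\ge1$, (4) gives $b_j\le2^jk'(1/2)\lesssim1/m$. Since $a_j\asymp b_j$ and $M\asymp m$, parts (i) and (ii) follow.

### C.2 Part (i) for $L\ge2$

For $j\le2$, Lemma A.2 gives $a_j\le g_L'(1/2)\lesssim M^{-1/2}$.

For $j\ge3$, let $S_j$ be the coefficient of $z^j$ in $(1+z)^3g_L'''(z)$. Then
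$$S_j\asymp j^3(a_j+a_{j+1}+a_{j+2}+a_{j+3}).$$
We apply Cauchy's formula on $|z|=1-1/j$, in the spirit of Flajolet and Odlyzko (1990). If $j\le M/\delta$, the whole circle is far, and Lemma B.2 gives $a_j\lesssim m^{1/6}(Mj)^{-1/2}$.

If $j>M/\delta$, subtract $3A_LM^{3/2}(1-z)^{-3/2}$ from $(1+z)^3g_L'''$. The integral of the absolute difference is $O(M^2)$ on the near arc, by (8). It is $O(m^{1/6}M^2)$ on the far arc, by Lemma B.2. Thus
$$S_j=3A_LM^{3/2}\,[z^j](1-z)^{-3/2}+O(m^{1/6}M^2).\tag{13}$$
Since $[z^j](1-z)^{-3/2}\asymp j^{1/2}$, this completes (i).

### C.3 Part (ii) for $L\ge2$

Equation (13) proves (ii) when $\tau$ is below any fixed absolute constant. We may therefore assume that $\tau$ is large. We adapt the standard Fourier proof of the stable local limit theorem.

Put $F=K_{L-1}$ and $\mu=m^{L-1}\asymp M_{L-1}$. For small $\mu|\omega|$, Lemma B.1 gives
$$\log F(e^{i\omega})=i\mu\omega+A(-i\mu\omega)^{3/2}+O(\mu^2\omega^2),\qquad e^{i\omega}F'(e^{i\omega})=\mu\big(1+O(|\mu\omega|^{1/2})\big),\tag{14}$$
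with $A=A_{L-1}p_{L-1}^{-1/2}\asymp1$. For an integer $n\ge m$, the $n$-th power of $F$ satisfies
$$j\,[z^j]F^n=\frac n{2\pi}\int_{-\pi}^\pi F(e^{i\omega})^{n-1}\,e^{i\omega}F'(e^{i\omega})\,e^{-ij\omega}\,d\omega .$$
The arc $M_{L-1}r\ge\delta$ contributes $O(nme^{-cn})$. This follows from Lemma B.2 if $L\ge3$, and from Lemma A.1 and $|k'|\le m$ if $L=2$.

On the remaining arc, $|F|\le e^{-c|\mu\omega|^{3/2}}$ by (7). Substitute $\omega=t/(\mu n^{2/3})$ and put $\xi=(j-n\mu)/(\mu n^{2/3})$. By (14) and dominated convergence,
$$j\,[z^j]F^n=\frac{n^{1/3}}{2\pi}\Big(\int_{\mathbb R}e^{-it\xi+A(-it)^{3/2}}dt+o(1)\Big)$$
as $n\to\infty$, uniformly in the other parameters. The integral is uniformly Lipschitz in $\xi$. At $\xi=0$ it equals $\sqrt3\,A^{-2/3}\int_0^\infty e^{-t^{3/2}}dt$. Hence $[z^j]F^n\gtrsim n^{1/3}/j$ whenever $|\xi|\le c$.

Let $j\ge CM$ and $n_0=j/\mu\ge Cm$. Sum over $|n-n_0|\le cn_0^{2/3}$, with a smaller $c$, and use (12):
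$$a_j\ge\sum_nb_n[z^j]F^n\gtrsim m^{3/2}n_0^{-5/2}\cdot n_0^{2/3}\cdot\frac{n_0^{1/3}}j\asymp M^{3/2}j^{-5/2}.$$

### C.4 Part (iii)

For bounded $\tau$, apply (ii) at $j\asymp M$. For large $\tau$, keep the notation $F$ and $\mu$, with $F(z)=z$ and $\mu=1$ if $L=1$. Fix a small absolute $\epsilon>0$ and put
$$\Omega=\epsilon m^{-1/3}\quad(L=1),\qquad\Omega=\epsilon m^{-2/3}/\mu\quad(L\ge2).$$
For $\omega\in[\Omega,2\Omega]$, the value of $\zeta$ at the point $F(e^{i\omega})$ is
$$\zeta=-\tanh\big(\tfrac12\log F(e^{i\omega})\big)=-i\mu\omega/2+O(\epsilon^{3/2}/m).$$
Indeed, the error is $O(\omega^3)$ for $L=1$, and $O((\mu\omega)^{3/2})$ for $L\ge2$ by (14).

As $\tau\to\infty$, we have $\zeta\to0$ and $m|\zeta|\to\infty$. Dominated convergence in (3) gives $k'(F)=2B\tau^{-2}\zeta^{-1/2}e^{-\tau^2\zeta/2}(1+o(1))$. With $j_0=\tau^2\mu/4$, it follows that, uniformly in $L$,
$$e^{-ij_0\omega}\,e^{i\omega}K_L'(e^{i\omega})=\frac{2B\mu}{\tau^2}\Big(\frac{-i\mu\omega}2\Big)^{-1/2}\big(1+O(\epsilon^{3/2})+o(1)\big).$$

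Integrate against $\chi(\omega/\Omega)$, where $\chi\ge0$ is a fixed smooth bump supported on $[1,2]$. The right side has nearly constant argument, so its integral has modulus $\gtrsim(m\mu\Omega)^{1/2}\asymp\Gamma$. The left side gives $p_L\sum_jja_j\,\Omega\,\hat\chi(\Omega(j-j_0))$, where $\hat\chi(u)=\int\chi(t)e^{iut}dt$. This is $O(\max_jja_j)$, because $\hat\chi$ decays rapidly and $\Omega\le1$.

### C.5 Part (iv)

Let $\tau=0$, and write $a_j^{(\ell)}$ for the coefficients at depth $\ell$. Repeat the proof of (13) without the factor $(1+z)^3$. By Lemma B.2 the error is now $O(M_\ell^2+M_\ell^{-1/2}j^{1/2})$, while the main term has order $M_\ell^{3/2}j^{1/2}$. Hence there are absolute constants $D_0\ge2$ and $C_0$ such that
$$a_j^{(\ell)}\gtrsim M_\ell^{3/2}j^{-5/2}\qquad(\ell\ge D_0,\ j\ge C_0M_\ell).\tag{15}$$

The ratio $k'(x)\big((1-x)/(1-k(x))\big)^{3/2}$ is positive and continuous on $[0,1)$. By (9) it equals $1+O(1-x)$. Since $\sum_ip_i<\infty$, the chain rule gives $K'_{L-\ell}(K_\ell(0))\asymp(p_L/p_\ell)^{3/2}$ for $\ell\le L$.

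Expand $K_L=K_{L-\ell}(K_\ell(0)+p_\ell g_\ell)$ in powers of $g_\ell$. All terms have nonnegative coefficients, and the linear term yields
$$a_j^{(L)}\gtrsim(M_\ell/M_L)^{1/2}\,a_j^{(\ell)}.\tag{16}$$

For $j\ge C_0M_L$, use (15). For $C_0M_{D_0}\le j<C_0M_L$, take the largest $\ell$ with $C_0M_\ell\le j$. Then $M_\ell\asymp j$, and (15) and (16) give $a_j^{(L)}\gtrsim(jM_L)^{-1/2}$.

For the finitely many remaining $j$, use (16) with $\ell=D_0$. It suffices that every $a_j^{(D_0)}$ is positive. The coefficients $b_0$, $b_1$ and all $b_{2i}$ are positive, so all coefficients of $k^2$ are positive. The same then holds for $K_2$ and all later iterates. The upper bound in (iv) is (i). $\square$

## D Comparison of the Kernels

We prove Proposition 5. Let $D\ge D_0$ be the least dense depth with $\tilde M\ge M$. By (5) and Lemma B.1, $\tilde M\asymp M$ and $D\asymp\Sigma_L$.

**Norms.** Parts (i) and (iv) of Proposition 4 give $a_j\le C\Gamma\tilde a_j$ for $j\ge1$. Also $a_0=1/p_L-1\le\tilde M-1=\tilde a_0$. Thus $C\Gamma\tilde{\mathcal K}-\mathcal K$ is positive semidefinite, which gives the norm inequality.

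**Effective dimensions.** At fixed $t$, the map $\mathcal K\mapsto\mathcal N_{\mathcal K}$ is monotone and subadditive on positive semidefinite kernels. It also satisfies $\mathcal N_{C\mathcal K}\le C\mathcal N_{\mathcal K}$ for $C\ge1$.

We need one more property, which for matrices follows from Bapat and Sunder (1985). If $R$ is a polynomial with nonnegative coefficients and $R(1)=1$, then
$$\mathcal N_{\mathcal K}\le\mathcal N_{R\mathcal K}.\tag{17}$$
To prove it, write $R(x\cdot x')=\sum_ar_a(x)r_a(x')$, where $\sum_ar_a^2=1$ on the sphere. Let $(\phi_\sigma,\eta_\sigma)$ and $(\phi_\rho^R,\eta^R_\rho)$ be complete eigensystems of $\mathcal K$ and $R\mathcal K$. Then
$$\eta^R_\rho=\sum_\sigma S_{\rho\sigma}\eta_\sigma,\qquad S_{\rho\sigma}=\sum_a\langle\phi_\rho^R,r_a\phi_\sigma\rangle^2.$$
By Parseval, $S$ is doubly stochastic. The concavity of $\eta/(\eta+t)$ gives (17).

Take $J=\lceil CM\rceil$ and $R(z)=J^{-1}\sum_{i=J}^{2J-1}z^i$. The coefficient of $z^j$ in $R\tilde g_D$ vanishes for $j<J$ and is always at most $1/J$. For $j\ge4J$ it is at most $\max_{i\ge j/2}\tilde a_i$. It is therefore $O(e_M(j))$ for all $j\ge J$. By Proposition 4(ii), coefficient by coefficient,
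$$R\tilde g_D\le C\sum_{i=0}^3G_i,\qquad G_i(z)=\sum_{j\ge J}a_{j+i}z^j .$$
Each $z^iG_i$ is coefficientwise at most $\mathcal K$. Applying (17) twice,
$$\mathcal N_{\tilde g_D}\le\mathcal N_{R\tilde g_D}\le C\sum_i\mathcal N_{G_i}\le C\sum_i\mathcal N_{z^iG_i}\le4C\,\mathcal N_{\mathcal K}.$$
The constant $\tilde a_0$ has rank one and adds at most $1$. $\square$

## E Upper Bounds on the Generalization Error

**Lemma E.1.** For any kernel of Section 2.1, any $h$ and any $\lambda>0$,
$$E_{\rm test}\le\Big(1+\frac4\lambda+\frac1P\Big)^2\Big(\|h-h^*\|^2+\frac\lambda P\|h\|_{\mathcal K}^2\Big)+\nu\Big(\frac4\lambda+\frac1P\Big).\tag{18}$$
If $\lambda\ge1$ and $P\ge2$, then for independent inputs $x,x'$,
$$E_{\rm test},\,E_g\lesssim\frac\lambda P\|h^*\|^2_{\mathcal K}+\frac{\nu P}{\lambda^2}\,\mathbb E\,\mathcal K(x\cdot x')^2 .\tag{19}$$

*Proof.* We use the leave-one-out method (Zhang, 2003). Let $w(x)=(\mathbf K+\lambda I)^{-1}\mathbf k(x)$. Then $E_{\rm test}$ is the error with noise-free labels plus $\nu\,\mathbb E|w(x)|^2$. The posterior variance at $x$ is
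$$v(x)=\min_w\Big\{\big\|\mathcal K_x-\sum_iw_i\mathcal K_{x_i}\big\|^2_{\mathcal K}+\lambda|w|^2\Big\},$$
and the minimum is attained at $w(x)$. The choice $w_i=1/P$ cancels $a_0$, so $\lambda|w(x)|^2\le v(x)\le4+\lambda/P$.

With noise-free labels, the residual at $x$ is $1+v(x)/\lambda$ times its residual after $x$ is added to the training set. By exchangeability, the latter has the same second moment as a typical training residual among $P+1$ samples. The training error is at most the ridge objective evaluated at $h$. This proves (18). Taking $h=h^*$ and using $|w(x)|\le|\mathbf k(x)|/\lambda$ instead proves (19) for $E_{\rm test}$.

For $E_g$, put $t=\kappa/P$. The definitions read
$$\kappa=\lambda+t\,\mathcal N_{\mathcal K}(t),\qquad\gamma\le\mathcal N_{\mathcal K}(t)/P=1-\lambda/\kappa.\tag{20}$$
Since $\mathcal N_{\mathcal K}(t)\le1+1/t$, we get $\lambda\le\kappa\le4\lambda$ and $1-\gamma\ge1/4$. Now use $\kappa^2/(\kappa+P\eta)^2\le\kappa/(4P\eta)$ and $\gamma\le P\sum_\rho\eta_\rho^2/\lambda^2$. $\square$

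**Proof of Theorem 1.** Take $D$ from Proposition 5.

(a) It suffices to treat $\lambda>0$, since the ridgeless case then follows after halving $\varepsilon$. Put $t=\kappa/P$ and $h=T(T+t)^{-1}h^*$. Then
$$\|h-h^*\|^2\le\min\{E_g,1\},\qquad\|h\|_{\mathcal K}^2\le\frac1{4t},\qquad\mathcal N_{\mathcal K}(t)\le P.$$
Let $\tilde t=\varepsilon t/(C_1\Gamma)$, with $C_1$ large. By Proposition 5,
$$\|\tilde t(\tilde T+\tilde t)^{-1}h^*\|^2\le\|h-h^*\|^2+\tilde t\,\|h\|^2_{\tilde{\mathcal K}}\le\min\{E_g,1\}+\varepsilon/4,$$
$$\mathcal N_{\tilde{\mathcal K}}(\tilde t)\le(t/\tilde t)\,\mathcal N_{\tilde{\mathcal K}}(t)\lesssim\Gamma P/\varepsilon .$$
Choose $\tilde\lambda=\tilde t\,(\tilde P-\mathcal N_{\tilde{\mathcal K}}(\tilde t))>0$. By (20), $\tilde\kappa=\tilde P\tilde t$. The assumption on $\tilde P$ gives $\tilde\gamma\le\varepsilon/(8(1+\nu))$. Substituting these bounds into the formula for $\tilde E_g$ proves (a).

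(b) Let $\hat h_0$ be the sparse predictor trained on noise-free labels. Then $\|\hat h_0\|_{\mathcal K}^2\le\sum_ih^*(x_i)^2/(4\lambda)$. By Jensen's inequality, $h=\mathbb E\hat h_0$ satisfies $\|h\|^2_{\mathcal K}\le P/(4\lambda)$ and $\|h-h^*\|^2\le E_{\rm test}$. If $E_{\rm test}>1$, replace $h$ by $0$.

Proposition 5 gives $\|h\|^2_{\tilde{\mathcal K}}\lesssim\Gamma P/\lambda$. Applying (18) to the dense kernel with $\tilde\lambda=C_1(1+\nu)/\varepsilon$, for a large $C_1$, proves (b). $\square$

## F The Parity Task

We prove Theorem 2. By Proposition 4(iii), choose $j$ with $ja_j\gtrsim\Gamma$. Let the inputs be uniform on $\{\pm d^{-1/2}\}^d$, and let $h^*$ be the product of the signs of $j$ coordinates. Put $P_0=\binom dj/a_j$. We take $d$ large in terms of $j$, and all $o(1)$ terms are uniform over kernels.

For any of our kernels, $h^*$ is an eigenfunction with eigenvalue
$$\eta=\binom dj^{-1}\sum_ia_i\pi_i .$$
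Here $\pi_i$ is the probability that exactly $j$ indices occur an odd number of times among $i$ uniform draws from $\{1,\dots,d\}$. Clearly $\pi_i=0$ for $i<j$, $\pi_j\to1$, and $\pi_i\to0$ for $j<i\le2j$. For all $i>2j$,
$$\pi_i\le\binom dj\,\mathbb E|x\cdot x'|^{2j+1}=O_j(d^{-1/2}).\tag{21}$$

**Sparse network.** We have $\|h^*\|_{\mathcal K}^2=1/\eta\le2P_0$, so (19) gives the claim.

**Dense networks.** Fix any depth and put $b=\sum_{i>2j}\tilde a_i$. Proposition 4(ii) gives $b\gtrsim\min\{1,(\tilde M/j)^{3/2}\}$. Part (i) then gives $j\tilde a_j\lesssim b$ and $\sum_{i>j}\tilde a_i\lesssim b$. For large $d$, uniformly in depth,
$$\binom dj\tilde\eta\le\tilde a_j+o(1)\sum_{i>j}\tilde a_i\lesssim\frac bj .$$
If $P\le c\,\Gamma P_0$ with $c$ small, it follows that $P\le j\binom dj$ and $2P\tilde\eta/b\le1/5$.

With probability $1-o(1)$, all inner products between different training samples are $O_j(\sqrt{\ln d/d})$. The Gram matrix of $\sum_{i>2j}\tilde a_iz^i$ is then diagonally dominant, and $\tilde{\mathbf K}\succeq\frac b2I$. On this event,
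$$\langle\hat h,h^*\rangle=\tilde\eta\,\mathbf y^\top(\tilde{\mathbf K}+\tilde\lambda I)^{-1}\mathbf y\le2P\tilde\eta/b\le1/5 .$$
Thus $\tilde E_{\rm test}\ge(1-o(1))(4/5)^2\ge1/2$.

The integral operator of $\sum_{i>2j}\tilde a_iz^i$ has trace $b$. Its norm is at most $b\,\mathbb E|x\cdot x'|^{2j+1}\le b/(2P)$, by (21). Hence
$$P\ge\mathcal N_{\tilde{\mathcal K}}(\tilde\kappa/P)\ge\frac{Pb}{\tilde\kappa+b/2},$$
so $\tilde\kappa\ge b/2$. Therefore $\tilde E_g\ge(1+P\tilde\eta/\tilde\kappa)^{-2}\ge1/2$. $\square$

## G The Rare-cluster Task

We prove Theorem 3. Here $m\asymp\ln\nu$ always refers to the sparse layer. Put $Q=\lfloor\nu/m\rfloor$ and $N=\lceil\nu^5\rceil$.

Cluster $0$ has probability $\pi_0=1/\nu$ and correlation $z_0=1-1/(2m)$. Each cluster $r=1,\dots,Q$ has probability $\pi_r=(1-\pi_0)/Q\asymp m\pi_0$ and correlation $z_r=1/2$. An input from cluster $r$ is
$$x=\sigma\sqrt{z_r}\,e_r+\sqrt{1-z_r}\,e_{r,\sigma,n},$$
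where $\sigma=\pm1$ and $n\in\{1,\dots,N\}$ are uniform, and all the vectors $e$ are orthonormal.

Let $\phi_r$ equal $\sigma/\sqrt{\pi_r}$ on cluster $r$ and zero elsewhere. The target is $h^*=\phi_0$. For any of our kernels $a_0+g$, the $\phi_r$ are orthonormal eigenfunctions with eigenvalues
$$\eta_r=\tfrac12\pi_r\Delta_r,\qquad \Delta_r=g(z_r)-g(-z_r)+\frac{1-g(z_r)}N .$$

**Sparse network.** By convexity $k(z_0)\ge1/2$, while $k(-z_0)\le k(0)\le f\le1/4$. Hence $\|h^*\|_{\mathcal K}^2=1/\eta_0\le8\nu$. Since $k$ is nonnegative and increasing on $[-1,1]$, (4) gives
$$\mathbb E\,\mathcal K(x\cdot x')^2\lesssim\pi_0^2+1/N+k(1/2)^2\lesssim\nu^{-2}.$$
By (19), both errors are $O(\lambda\nu/P+P/(\nu\lambda^2))=O((\nu/P)^{1/3})$.

**Dense networks.** Fix any depth and ridge, and drop the tildes except on $\tilde M$. Integrating Lemma A.2 for the dense kernel gives
$$(1-g(z_0))^{-1/2}\le1+\sqrt{2m/\tilde M}.$$
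Therefore
$$\frac{\Delta_0}{1-g(z_0)}\le\frac{2g(z_0)}{1-g(z_0)}+\frac1N\lesssim m\tilde M^{-1/2}+\frac1N .$$
On the other hand, $\Delta_1\ge a_1+1/(2N)$. We have $a_1\gtrsim\tilde M^{-1/2}$, by Proposition 4(iv) for $D\ge D_0$ and by positivity for the finitely many smaller depths. Hence, at every depth,
$$\frac{\eta_0}{1-g(z_0)}\lesssim\eta_1.\tag{22}$$
Let $P\le c\nu Q$, and note that $\nu Q\asymp\nu^2/\ln\nu$.

*The error formula.* If $P\eta_0\le\kappa$, the target mode alone gives $E_g\ge1/4$. Otherwise (22) gives $P\eta_1\gtrsim\kappa$, so $\gamma\gtrsim Q/P$. Then $E_g\ge\nu\gamma\ge1/4$ for small $c$.

*The true error.* Let $\boldsymbol\phi_r$ be the vector of values of $\phi_r$ on the training inputs, and put $\mathbf A=\mathbf K+\lambda I$. Then
$$\langle\hat h,\phi_r\rangle=\eta_r\,\boldsymbol\phi_r^\top\mathbf A^{-1}\mathbf y.$$
With probability at least $1-1/\nu$, no input is repeated. On this event, $\mathbf K$ is the kernel matrix of the centers $\sigma\sqrt{z_r}\,e_r$ plus a diagonal matrix with entries $1-g(z_r)$. Thus $\mathbf A\succeq(1+\lambda)(1-g(z_0))I$. Put
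$$\Lambda=\frac{P\eta_0}{(1+\lambda)(1-g(z_0))}.$$
We have $\|\hat h-h^*\|^2\ge1-2\langle\hat h,\phi_0\rangle$ and $\mathbb E|\boldsymbol\phi_0|^2=P$. Hence $E_{\rm test}\ge1-1/\nu-2\Lambda$, which settles the case $\Lambda\le1/4$. If $P\le\nu/2$, then $\boldsymbol\phi_0=0$ with probability at least $1/2$, and $E_{\rm test}\ge1/2$.

In the remaining case, (22) gives $P\eta_1\gtrsim1+\lambda$, and $P\pi_1\gtrsim m$ is large. Fix $r\ge1$. By Chebyshev's inequality, with probability at least $1/2$ there are no repeats and each sign of cluster $r$ has between $P\pi_1/4$ and $P\pi_1$ samples.

On this event, let $u$ equal $\sigma$ on $n_1=\lceil P\pi_1/4\rceil$ samples of each sign of cluster $r$, and zero elsewhere. Its entries sum to zero, so $a_0$ drops out:
$$u^\top\mathbf Au\le2n_1^2\Delta_1+2n_1(1+\lambda)\lesssim n_1^2\Delta_1,\qquad u^\top\boldsymbol\phi_r=2n_1/\sqrt{\pi_1}.$$
By Cauchy–Schwarz,
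$$\eta_1\,\boldsymbol\phi_r^\top\mathbf A^{-1}\boldsymbol\phi_r\ge\eta_1\frac{(u^\top\boldsymbol\phi_r)^2}{u^\top\mathbf Au}\gtrsim1.$$
Since $|\boldsymbol\phi_r|^2\le2P$, the variance of $\langle\hat h,\phi_r\rangle$ over the label noise is
$$\nu\eta_1^2\,|\mathbf A^{-1}\boldsymbol\phi_r|^2\gtrsim\nu/P.$$
Summing over $r$ by Bessel's inequality gives $E_{\rm test}\gtrsim\nu Q/P$. For small $c$ this implies $E_{\rm test}\ge1/4$. $\square$
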